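\documentclass{article}\usepackage{amsthm,amsmath,amssymb}

\title{Superlinear lower bounds for non-interactive algebraic certificates of
Wiedemann's Krylov sequence in characteristic zero: application to the
determinant, the rank, the minimal and the characteristic polynomials of black
box matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Su}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Mat}{\F^{n\times n}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
A certificate lets a Verifier check a linear algebra result without redoing the
computation. For an $n\times n$ black box matrix, Wiedemann's Krylov sequence
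and the determinant have interactive certificates of essentially linear size
that are checked with $n^{o(1)}$ matrix-vector products. With a single message
from the Prover, the checkpoint certificate of Dumas, Kaltofen and Thom\'e has
size $O(n^{3/2})$ and needs $O(\sqrt n)$ products.

In this paper we prove that a single message cannot give an essentially linear
verification in the algebraic black box model over an algebraically closed
field of characteristic zero. There the Verifier performs field operations and
equality tests, samples field elements from arbitrarily large sets, and sees an
arbitrary matrix only through products by it or by its transpose. Neither the
number of his field operations nor the degree of his tests is restricted.
A certificate of $s$ field elements, checked with $t$ products, must satisfy
$st\ge n^{3/2}/4$ for the Krylov sequence and for the minimal and
characteristic polynomials, and $s^{3/4}t\ge n/8$ for the determinant and the
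rank. If a product is charged at least $n$ operations, verification costs at
least $n^{5/4}$ and $n^{8/7}/4$, respectively. Except for the rank, the bounds
persist when the Prover first receives a public random challenge.
\end{abstract}

\section{Introduction}
Let $A\in\Mat$ be given by a black box that returns $Aq$ or $A^Tq$ for any
vector $q$, and let each call be charged $\mu\ge n$ operations. Wiedemann's
algorithm~\cite{Wiedemann} obtains the minimal polynomial and the determinant
of $A$ with $O(n)$ calls. A {\em Prover}, Peggy, who has run it wants to
convince a {\em Verifier}, Victor, of her result. She does so with a
{\em certificate} in the sense of~\cite{KNS,DK}: extra data that Victor checks
by a randomized procedure, without trusting them.

With interaction this problem is solved. Dumas, Kaltofen and
Thom\'e~\cite{DKT} verify Wiedemann's sequence at cost $\mu n^{o(1)}$. Dumas,
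Kaltofen, Thom\'e and Villard~\cite{DKTV} verify the determinant with one call
and $O(n)$ field elements, exchanged as a commitment, a challenge and a
response. These protocols convince only the person who chose the challenge.
The Fiat--Shamir heuristic~\cite{FS} removes the interaction, but soundness
then rests on a cryptographic assumption.

One certificate, in~\cite[\S3]{DKT}, needs neither a response nor an
assumption. Peggy publishes every $K$-th Krylov vector, and anybody can check
these vectors with $O(K)$ calls. The best choice of $K$ gives the cost
$O(n\sqrt\mu)$. The gap between this cost and the interactive one is pointed
out in~\cite[\S1]{DKTV} and in the survey~\cite[\S3.5]{Dumas}. We show that the
gap cannot be closed by a black box certificate that works over an abstract
field: for an essentially linear cost with public challenges, the Prover of a
Krylov sequence or of a determinant has to speak twice.

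Known lower bound methods do not reach this range. On the one hand, the bounds
on the number of matrix-vector products in~\cite{SWYZ,BHSW,DEM} concern
algorithms that have no Prover. On the other hand, the standard method for
Merlin--Arthur proofs~\cite{Klauck} repeats the verification about $s$ times,
where $s$ is the size of the certificate. Since $n$ calls reveal the whole
matrix, for a Verifier making $t$ calls it gives at best $st=\Omega(n)$. This
says nothing about certificates of linear size.

Such certificates can in fact be powerful. With the protocol of Aaronson and
Wigderson~\cite{AW}, $O(n)$ field elements and one call certify the sum of the
squares of all $n^2$ entries of $A$; see also~\cite{Williams}. There Victor
applies a non-linear function to the answer of the black box. In general he
can reach a degree exponential in his running time, and use the outcome in his
next call. A lower bound has to deal with all such Verifiers.

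Our main idea is to let Victor's random values move along a curve, and to
expand his test as a Taylor series along that curve. Some certificate is
accepted for all general matrices of a variety $\V$ of codimension at most~$s$.
We show that at most $s$ initial Taylor coefficients of the test determine
$\V$, as a limit of their level sets. We also show that these coefficients have
low degree in most directions, whatever the degree of the test. Hence $\V$
contains many lines and planes. But few lines preserve the characteristic
polynomial, and few planes avoid the singular matrices.

The last two facts are theorems of Ovsienko~\cite{Ovsienko},
Moreau~\cite{Moreau}, and Charbonnel and Moreau~\cite{CM}. Counting the linear
spaces on a variety from the degrees of its equations is classical; Cohen and
Tal~\cite{CT} use such counts in complexity theory. So is the use of a
Wronskian at a general point. Our treatment of multiplicities by a normalized
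blow-up follows the distinguished varieties of Fulton~\cite{Fulton}, as used by
Ein and Lazarsfeld~\cite{EL}.

The complexity model is the algebraic one of~\cite{DKT}, over an algebraically
closed field of characteristic zero. A certificate designed for abstract
fields, as those above are, is in particular valid over $\mathbb C$. The
certificate must work whatever the black box contains, and the hard inputs are
general matrices. Thus the bounds do not apply to a Verifier who exploits an
explicit list of non-zero entries, or the arithmetic of a particular finite
field.

Section~\ref{sec:model} defines the model and states the bounds.
Section~\ref{sec:variety} extracts the variety $\V$ from a certificate, and
Section~\ref{sec:taylor} finds lines and planes on it.
Section~\ref{sec:applis} derives the bounds for each problem and lists what
remains open.

\section{Non-interactive black box certificates}\label{sec:model}
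From now on $\F$ is algebraically closed of characteristic zero and $n\ge2$.
Topological terms refer to the Zariski topology. A matrix is {\em cyclic} if
its minimal polynomial has degree $n$.

We consider five problems. The result of {\sc Sequence} is the list of the $2n$
values $U^TA^iV_0$, $0\le i<2n$, for two non-zero vectors $U$ and $V_0$. The
results of {\sc MinPoly} and {\sc CharPoly} are the minimal and the
characteristic polynomial, written with $n+1$ coefficients. The results of
{\sc Det} and {\sc Rank} are single elements of~$\F$.

\begin{definition}\label{def:cert}
An {\em $(s,t)$-certificate} is a protocol in three steps, run with a finite
set $\Su\subset\F$.
\begin{enumerate}
\item Victor sends a uniformly random challenge $\rho\in\Su^a$. If $a=0$ the
certificate is {\em without challenge}. The vectors $U$ and $V_0$ are either
fixed or part of $\rho$.
\item Peggy sends $\pi\in\F^s$, which begins with the claimed result.
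\item Victor samples $r\in\Su^b$ uniformly and runs a finite computation tree
on $(\rho,\pi,r)$. A node performs a field operation on constants and earlier
values, or branches on whether a value is zero, or calls the black box on a
vector of earlier values. Each path has at most $t$ calls and ends by accepting
or rejecting. A division by zero rejects.
\end{enumerate}
The tree does not depend on $\Su$. We require that there be arbitrarily large
sets $\Su$ for which, for every $A\in\Mat$, the protocol is:
\begin{itemize}
\item {\em complete}: some Prover has the correct result accepted with
probability at least $2/3$;
\item {\em sound}: no Prover has a wrong result accepted with probability more
than $1/3$.
\end{itemize}
The {\em cost} of the certificate is $s+t\mu$.
\end{definition}

The calls may be adaptive, the tree may depend on $n$ in any way, and Victor's
own field operations are not counted. The checkpoint certificate
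of~\cite[\S3]{DKT} is an $(O(n^2/K),O(K))$-certificate for {\sc Sequence}, for
any $K<n$.

\begin{theorem}\label{thm:main}
Let $\F$ be algebraically closed of characteristic zero.
\begin{enumerate}
\item Every $(s,t)$-certificate for {\sc Sequence}, {\sc MinPoly} or
{\sc CharPoly} satisfies
\[ st\ge \tfrac14\,n^{3/2},\qquad\text{hence}\qquad
   s+t\mu\ge n^{3/4}\sqrt{\mu}. \]
\item Every $(s,t)$-certificate for {\sc Det}, and every $(s,t)$-certificate
without challenge for {\sc Rank}, satisfies
\[ s^{3/4}\,t\ge \tfrac18\,n,\qquad\text{hence}\qquad
   s+t\mu\ge (n\mu/8)^{4/7}. \]
\end{enumerate}
\end{theorem}

For {\sc Rank} the bound already holds for the claim that $A$ is non-singular.
For that claim the challenge has to be excluded, since Peggy can prove it by
solving one system with a random right-hand side~\cite{DK}.
Table~\ref{tab:recap} compares Theorem~\ref{thm:main} with the known
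certificates.

\begin{table}[htb]\centering\small
\begin{tabular}{|l||c|l|c|}
\hline
 & Interactive & Non-interactive & Non-interactive\\
Problem & \cite{DK,DKT,DKTV} & upper bound~\cite{DKT} & lower bound\\
\hline
{\sc Sequence} & $n^{1+o(1)}$ & $n^{3/2+o(1)}$ & $n^{5/4}$\\
{\sc MinPoly} & $n^{1+o(1)}$ & $n^{3/2+o(1)}$ & $n^{5/4}$\\
{\sc CharPoly} & $n^{1+o(1)}$ & $n^{3/2+o(1)}$, $A$ cyclic & $n^{5/4}$\\
{\sc Det} & $n^{1+o(1)}$ & $n^{3/2+o(1)}$ & $n^{8/7}/4$\\
{\sc Rank} & $n^{1+o(1)}$ & $n^{3/2+o(1)}$, $A$ non-singular & $n^{8/7}/4$\\
\hline
\end{tabular}
\caption{Costs for $n\le\mu\le n^{1+o(1)}$. The last column is
Theorem~\ref{thm:main}, without challenge for {\sc Rank}.}\label{tab:recap}
\end{table}

\section{The matrices that share a certificate}\label{sec:variety}
We first replace the protocol by one polynomial equation and one inequation.
A {\em program with $t$ calls} is a straight-line program on the variables $r$,
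with constants in $\F$, additions, subtractions, multiplications, and at most
$t$ calls to the black box. Its values are polynomials in $A$ and $r$. For such
a polynomial $g$, we write $g(A,\cdot)=0$ when $g(A,r)=0$ for all $r$.

\begin{lemma}\label{lem:variety}
Take an $(s,t)$-certificate as in Theorem~\ref{thm:main}. There exist
\begin{itemize}
\item polynomials $g(A,r)$ and $h(A,r)$, computed by one program with $t$
calls;
\item an irreducible component $\V$ of $Z=\{A\in\Mat: g(A,\cdot)=0\}$, of
codimension $c\le s$;
\item a non-empty open subset $\V^\circ$ of $\V$ on which $h(A,\cdot)\ne0$,
\end{itemize}
with the following property.
\begin{enumerate}
\item For {\sc Sequence}, {\sc MinPoly} and {\sc CharPoly}, all the matrices of
$\V$ have the same characteristic polynomial, and those of $\V^\circ$ are
cyclic.
\item For {\sc Det} and {\sc Rank}, every $B\in\V$ with $h(B,\cdot)\ne0$ is
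non-singular.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Divisions.} Represent each value by a numerator and a denominator, test
each divisor before using it, and clear the denominators of a vector before a
call. This removes the divisions and keeps the number of calls.

{\em The general path.} For a path of the tree, let $g_1,\ldots,g_p$ be the
values that it requires to be zero, and let $h$ be the product of those that it
requires to be non-zero. For fixed $(A,\rho,\pi)$, exactly one path has all its
$g_i$ identically zero in $r$ and its $h$ not identically zero. It is followed
for all $r$ outside the hypersurface $h=0$, whose degree is bounded in terms of
the tree. We say that $(A,\rho,\pi)$ {\em passes} if this path accepts. This is
a constructible condition. By the Schwartz--Zippel lemma~\cite{Schwartz}, the
acceptance probability is $1-O(1/|\Su|)$ if the triple passes and $O(1/|\Su|)$
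if it does not.

{\em The challenge.} Let $Y^+$, respectively $Y^-$, be the set of pairs
$(A,\rho)$ for which some $\pi$ with a correct, respectively wrong, result
passes. By Chevalley's theorem both sets are Boolean combinations of finitely
many polynomial equations. For fixed $A$, membership in them is constant for
$\rho$ outside a hypersurface of bounded degree: take the product of the
defining polynomials that are not identically zero in $\rho$. Let $|\Su|$ grow.
Completeness and soundness then show that, for every $A$, a general $\rho$
gives a point of $Y^+\setminus Y^-$. This constructible set is therefore dense,
and contains a non-empty open set $O$.

Shrink $O$ so that $A$ is non-singular and cyclic on it. For {\sc Sequence},
also require the Hankel matrix $(U^TA^{i+j}V_0)_{0\le i,j<n}$ to be
non-singular. This open condition is non-empty: it holds if $A$ has distinct
eigenvalues and a general eigenbasis. It implies that the $2n$ terms determine
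the characteristic polynomial, as the solution of a Hankel system. Now fix
$\rho$ such that $\U=\{A:(A,\rho)\in O\}$ is not empty.

{\em The certificate.} The passing pairs $(A,\pi)$ with $A\in\U$ project
onto~$\U$. They thus form a set of dimension at least $n^2$, and so do those
that use one suitable accepting path. As $\pi$ has $s$ coordinates, there is
one $\pi$ for which the matrices of $\U$ passing along this path form a set of
dimension at least $n^2-s$. Fix this $\pi$ and this path. Append $p$ new
variables $r'_i$ to $r$, and put $g=\sum_i r'_ig_i$. The set of matrices just
obtained is
\[ Z\cap\U\cap\{A:h(A,\cdot)\ne0\}, \]
which is open in $Z$. Let $\V^\circ$ be one of its components of largest
dimension, and let $\V$ be the closure of $\V^\circ$.

The result claimed in $\pi$ is correct for every $A\in\V^\circ$. Hence the
characteristic polynomial in the first case, and the determinant for {\sc Det},
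is constant on $\V^\circ$ and so on $\V$. That determinant is non-zero. For
{\sc Rank}, $\pi$ claims the rank~$n$. There is no challenge, so $Y^-$ is
empty. Every $B\in\V$ with $h(B,\cdot)\ne0$ passes with $\pi$, and therefore
has rank $n$.
\end{proof}

The proof only needs completeness on a dense open set of matrices. The lower
bounds thus also hold for the restricted classes of Table~\ref{tab:recap}.

\section{Taylor expansion in the random values}\label{sec:taylor}
We keep the notation of Lemma~\ref{lem:variety}. We will substitute for $r$ a
vector $r(\tau)$ of polynomials of $\F[\tau]$, and write
\begin{equation}\label{eq:G}
 g(A,r(\tau))=\sum_{j\ge0}G_j(A)\,\tau^j,\qquad G=(G_0,\ldots,G_{c-1}).
\end{equation}
The letter $y$ denotes $k$ variables $y_1,\ldots,y_k$, with $k=1$ for lines and
$k=2$ for planes.

\subsection{The first coefficients have low degree}
Fix an integer $m\ge1$, a field $\K\supseteq\F$ and a matrix
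$A\in\K^{n\times n}$. Run the program on $A$ and $r(\tau)$, and let
$q_1,q_2,\ldots\in\K[\tau]^n$ be the vectors submitted to the black box. Let
$L_m(A)$ be the space of matrices $E\in\K^{n\times n}$ such that
\begin{equation}\label{eq:L}
 Eq_i\equiv0 \quad\text{or}\quad E^Tq_i\equiv0 \pmod{\tau^m}
\end{equation}
for each $i$, according to whether the $i$-th call is to $A$ or to $A^T$. These
are at most $tmn$ linear equations.

\begin{lemma}\label{lem:degree}
Let $E_1,\ldots,E_k\in L_m(A)$ and $E=\sum_i y_iE_i$. Run the program on $A+E$
and $r(\tau)$. In every value computed, the coefficient of $\tau^j$ has degree
at most $t\lfloor j/m\rfloor$ in $y$.
\end{lemma}

\begin{proof}
Let $R_d$ be the set of elements of $\K[y,\tau]$ in which, for all $j$, the
coefficient of $\tau^j$ has degree at most $d\lfloor j/m\rfloor$ in $y$. It
contains $\K[\tau]$, and it is a ring because
$\lfloor j/m\rfloor+\lfloor j'/m\rfloor\le\lfloor (j+j')/m\rfloor$. We prove by
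induction that all values lie in $R_d$ as long as at most $d$ calls have been
made. Only the calls need an argument.

Let $q\in R_d^n$ be the vector of call number $d+1$, say to $A+E$; the
transposed case is the same. At $y=0$ we recover the run on $A$, so
$q=q_{d+1}+\delta$ where $\delta$ vanishes at $y=0$. The coefficients of
$\tau^j$ in $q$ do not depend on $y$ for $j<m$, so
$\delta\equiv0\pmod{\tau^m}$. With~\eqref{eq:L} we get
$Eq\equiv0\pmod{\tau^m}$. For $j\ge m$, the coefficient of $\tau^j$ in $Eq$ has
degree at most
\[ d\lfloor j/m\rfloor+1\le(d+1)\lfloor j/m\rfloor. \]
Hence $(A+E)q\in R_{d+1}^n$.
\end{proof}

\subsection{The first coefficients determine the variety}
Suppose that the gradients in $A$ of the polynomials $g(\cdot,r)$ span the
conormal space of $\V$. A Wronskian argument then shows that, for a suitable
curve $r(\tau)$, the $c$ equations $G=0$ define $\V$ locally. Soundness does
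not provide this hypothesis. For instance, replacing $g$ by $g^{100}$ does not
change $Z$, but it makes the equations $G=0$ much weaker. We therefore use a
nearby level set of $G$ instead of its zero set, and show that it tends
to~$\V$.

\begin{lemma}\label{lem:limit}
There exist a curve $r(\tau)$ and a matrix $A(x)$ with entries in $\F[[x]]$
such that $A_0=A(0)$ lies in $\V^\circ$, $h(A_0,r(0))\ne0$, and the following
holds. Let $\nu\ge1$, and let $B$ be a matrix with entries in
$\F[[\varepsilon,y]]$ such that
\[ B|_{y=0}=A(\varepsilon^\nu)\qquad\text{and}\qquad
   G(B)=G(A(\varepsilon^\nu)). \]
Then $B|_{\varepsilon=0}$ satisfies all the equations of $\V$.
\end{lemma}

\begin{proof}
If $c=0$ there is no equation to satisfy, and constant $A(x)$ and $r(\tau)$
will do. Assume that $c\ge1$.

\medskip\noindent{\em Step 1: coordinates near $\V$.}
Write $g=\sum_\alpha g_\alpha(A)r^\alpha$. Let $X$ be the normalization of the
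blow-up of $\Mat$ along the ideal $(g_\alpha)_\alpha$. It comes with a finite
morphism
\[ (\sigma,\psi):X\longrightarrow\Mat\times\mathbb P, \]
where $\mathbb P$ is a projective space, $\sigma$ is proper and birational, and
$\psi$ extends the map $A\mapsto[g_\alpha(A)]_\alpha$. The ideal becomes
locally principal on $X$, so $\sigma^{-1}(Z)$ has pure codimension one. This
set maps onto $Z$, and $\V$ is a component of $Z$. Therefore one of its
components $\D$ maps onto $\V$.

As $X$ is normal, it is smooth at the general point of $\D$. By generic
smoothness in characteristic zero~\cite[III.10]{Hartshorne}, we can choose a
point $P\in\D$ such that:
\begin{itemize}
\item $X$ and $\D$ are smooth at $P$, and no other component of
$\sigma^{-1}(Z)$ contains~$P$;
\item $A_0=\sigma(P)$ is a smooth point of $\V$ and lies in $\V^\circ$;
\item at $P$, the differential of $\sigma:\D\to\V$ is surjective, and that of
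$(\sigma,\psi)$ restricted to $\D$ is injective.
\end{itemize}
Let $u=(u_1,\ldots,u_{n^2-c})$ be affine functions on $\Mat$ that vanish at
$A_0$ and are local coordinates on $\V$. We also write $u$ for their
pull-backs to $X$. Let $x=0$ be a local equation of $\D$. We can complete
$(x,u)$ with $w=(w_1,\ldots,w_{c-1})$ into coordinates of $X$ centred at $P$,
and view $\sigma$ as a matrix of power series in $(x,u,w)$. Near $P$ the ideal
is generated by $x^\ell$ for some $\ell\ge1$. Thus
\[ g(\sigma(x,u,w),r)=x^\ell\,\varphi(x,u,w;r), \]
where $\varphi$ is a polynomial in $r$ whose coefficients do not all vanish at
the origin. These coefficients are homogeneous coordinates of $\psi$.

The matrix $\sigma(0,u,w)$ lies in $\V$, so it is determined by $u$ and does
not depend on $w$. The differential of $\psi$ at $P$ is therefore injective in
the $w$ directions. This means that the $c$ polynomials in $r$
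\begin{equation}\label{eq:indep}
 \varphi(0;r),\quad \partial_{w_1}\varphi(0;r),\quad\ldots,\quad
 \partial_{w_{c-1}}\varphi(0;r)
\end{equation}
are linearly independent over $\F$. We set $A(x)=\sigma(x,0,0)$.

\medskip\noindent{\em Step 2: the curve.}
Choose $c$ values of $r$ at which the polynomials~\eqref{eq:indep} have a
non-singular evaluation matrix, and one value with $h(A_0,r)\ne0$. Let
$r(\tau)$ be a polynomial curve through these points. The
polynomials~\eqref{eq:indep} remain independent on this curve, so their
Wronskian in $\tau$ is not identically zero. After a shift of $\tau$, both the
Wronskian and $h(A_0,r(\tau))$ are non-zero at $\tau=0$.

Let $\Phi(x,u,w)$ be the column of the first $c$ Taylor coefficients of
$\varphi(x,u,w;r(\tau))$ in $\tau$. We have obtained
\begin{equation}\label{eq:wronsk}
 G\circ\sigma=x^\ell\Phi,\qquad
 \det\big[\,\Phi(0)\ \big|\ \partial_w\Phi(0)\,\big]\ne0.
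\end{equation}

\medskip\noindent{\em Step 3: a solution that tends to $\V$.}
Let $B$ be as in the statement. The series $\bar u=u(B)$ vanish at $y=0$.
Consider the $c$ equations
\[ \xi^\ell\,\Phi(\varepsilon^\nu\xi,\bar u,w)=\Phi(\varepsilon^\nu,0,0) \]
in the $c$ unknowns $(\xi,w)$. At $y=0$ they have the solution $(1,0)$. Their
Jacobian matrix at this solution, modulo $(\varepsilon,y)$, is
$[\,\ell\Phi(0)\mid\partial_w\Phi(0)\,]$, which is invertible
by~\eqref{eq:wronsk}. Hensel's lemma gives a solution $(\xi,w)$ over
$\F[[\varepsilon,y]]$ that equals $(1,0)$ at $y=0$. The matrix
$B'=\sigma(\varepsilon^\nu\xi,\bar u,w)$ then satisfies
\[ B'|_{y=0}=A(\varepsilon^\nu),\qquad u(B')=u(B),\qquad
   G(B')=\varepsilon^{\nu\ell}\Phi(\varepsilon^\nu,0,0)=G(B). \]
Moreover $B'|_{\varepsilon=0}$ satisfies the equations of $\V$, since $\sigma$
maps the divisor $x=0$ into $\V$.

\medskip\noindent{\em Step 4: $B=B'$.}
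Let $J$ be the Jacobian matrix at $A(\varepsilon^\nu)$ of the polynomial map
$(u,G):\Mat\to\F^{n^2}$. The composition of this map with $\sigma$ is
$(u,x^\ell\Phi)$. Its Jacobian determinant is
\[ \pm\,x^{\ell c-1}\det\big[\,\ell\Phi+x\,\partial_x\Phi\ \big|\
   \partial_w\Phi\,\big], \]
which is non-zero at $(\varepsilon^\nu,0,0)$ by~\eqref{eq:wronsk}. By the chain
rule, $J$ is invertible over $\F((\varepsilon))$. The matrices $B$ and $B'$
both equal $A(\varepsilon^\nu)$ at $y=0$ and have the same image under $(u,G)$.
If they were different, the homogeneous part of lowest degree in $y$ of $B-B'$
would lie in the kernel of $J$. Hence $B=B'$.
\end{proof}

\subsection{Lines and planes of accepted matrices}
Fix $r(\tau)$, $A(x)$ and $A_0$ as in Lemma~\ref{lem:limit}. Let $\C_{k,m}$ be
the set of tuples $(E_1,\ldots,E_k)\in L_m(A_0)^k$ such that
$A_0+\sum_iy_iE_i\in\V$ for all $y\in\F^k$. It is a closed cone in $(\Mat)^k$.

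\begin{theorem}\label{thm:lines}
For all $k,m\ge1$, the codimension of $\C_{k,m}$ in $(\Mat)^k$ is at most
\begin{equation}\label{eq:count}
 N=ktmn+\sum_{j=0}^{c-1}
 \left[\binom{t\lfloor j/m\rfloor+k}{k}-1\right].
\end{equation}
Moreover, for every tuple of $\C_{k,m}$ and every $y\in\F^k$, the matrix
$B=A_0+\sum_iy_iE_i$ satisfies $h(B,\cdot)\ne0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:degree} with $j=0$ gives $h(B,r(0))=h(A_0,r(0))\ne0$. This is
the second claim.

Suppose that the codimension exceeds $N$. Then some linear subspace $\Lambda$
of $(\Mat)^k$, of dimension $N+1$, meets the cone $\C_{k,m}$ only at $0$. Let
$\K$ be the field of Puiseux series in $x$ over $\F$, which is algebraically
closed. Over $\K$, consider the conditions
\begin{equation}\label{eq:system}
 E_1,\ldots,E_k\in L_m(A(x)),\qquad
 G\Big(A(x)+\sum_iy_iE_i\Big)=G(A(x)).
\end{equation}
The first one consists of at most $ktmn$ linear equations. When it holds,
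Lemma~\ref{lem:degree} shows that $G_j(A(x)+\sum_iy_iE_i)$ has degree at most
$t\lfloor j/m\rfloor$ in $y$. The second one then asks that, for each $j<c$,
the coefficients of the non-constant monomials up to that degree vanish. These
coefficients are homogeneous of positive degree in $(E_1,\ldots,E_k)$. So
\eqref{eq:system} is a system of at most $N$ homogeneous equations, and it has
a non-zero solution in $\Lambda\otimes\K$.

Write $x=\varepsilon^\nu$ so that this solution has its entries in
$\F((\varepsilon))$. Multiply it by a power of $\varepsilon$ so that its
entries lie in $\F[[\varepsilon]]$ and its value $\bar E$ at $\varepsilon=0$ is
non-zero. Then $\bar E\in\Lambda$. Setting $\varepsilon=0$ in~\eqref{eq:L}
shows that $\bar E\in L_m(A_0)^k$. Finally, apply Lemma~\ref{lem:limit} to
$A(\varepsilon^\nu)+\sum_iy_iE_i$. It shows that $A_0+\sum_iy_i\bar E_i$
satisfies the equations of $\V$ identically in $y$. Thus $\bar E$ is a non-zero
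element of $\Lambda\cap\C_{k,m}$, a contradiction.
\end{proof}

\section{Lower bounds for the sequence, the minimal and characteristic
polynomials, the determinant and the rank}\label{sec:applis}
We compare Theorem~\ref{thm:lines} with two known dimension formulas. They are
the case $\mathfrak{gl}_n$ of results on complex reductive Lie algebras, where
the regular elements are the cyclic matrices. For each $n$ they are first-order
statements, so they hold over $\F$ by the Lefschetz principle.

\begin{theorem}[{\cite[Theorem~1.2]{Moreau}}, extending~\cite{Ovsienko}]
\label{thm:moreau}
Let $A\in\Mat$ be cyclic. The matrices $E$ such that the characteristic
polynomial of $A+yE$ does not depend on $y$ form a variety of codimension
$n(n+1)/2$ in $\Mat$.
\end{theorem}

The statement in~\cite{Moreau} is that the $n(n+1)/2$ equations expressing this
condition form a regular sequence.

\begin{theorem}[{\cite[Theorem~1]{CM}}]\label{thm:bicone}
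The pairs $(E_1,E_2)$ such that $y_1E_1+y_2E_2$ is nilpotent for all $y_1,y_2$
form a variety of dimension $3n(n-1)/2$, that is, of codimension $n(n+3)/2$ in
$(\Mat)^2$.
\end{theorem}

\subsection{{\sc Sequence}, {\sc MinPoly} and {\sc CharPoly}}
\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
By Lemma~\ref{lem:variety}, $A_0$ is cyclic and the characteristic polynomial
is constant on $\V$. So $\C_{1,m}$ lies in the variety of
Theorem~\ref{thm:moreau}. With $k=1$ and $c\le s$ in~\eqref{eq:count} we get,
for every $m\ge1$,
\[ \frac{n^2}{2}\le tmn+\sum_{j<s}\frac{tj}{m}
   \le t\left(mn+\frac{s^2}{2m}\right). \]
For $m=\lceil s/\sqrt{2n}\,\rceil$ the right-hand side is at most
$t(s\sqrt{2n}+n)$. The certificate contains the result, so
$s\ge n+1\ge2\sqrt n$, and hence $n\le(2-\sqrt2)s\sqrt n$. Therefore
$n^2/2\le2st\sqrt n$, that is, $st\ge n^{3/2}/4$. Finally
$s+t\mu\ge2\sqrt{st\mu}\ge n^{3/4}\sqrt\mu$.
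\end{proof}

\subsection{{\sc Det} and {\sc Rank}}
Keeping the determinant constant on a line imposes only $n$ conditions, so here
we use planes.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $(E_1,E_2)\in\C_{2,m}$. By Theorem~\ref{thm:lines} and
Lemma~\ref{lem:variety}, the polynomial $\det(A_0+y_1E_1+y_2E_2)$ has no zero
in $\F^2$. It is thus a non-zero constant, and every linear combination of
$A_0^{-1}E_1$ and $A_0^{-1}E_2$ is nilpotent. By Theorem~\ref{thm:bicone},
$\C_{2,m}$ has codimension at least $n(n+3)/2$. For every integer $d\ge0$ we
have $\binom{d+2}{2}-1\le2d^2$. So~\eqref{eq:count} gives, for every $m\ge1$,
\begin{equation}\label{eq:planes}
 \frac{n^2}{2}\le2tmn+\sum_{j<s}\frac{2t^2j^2}{m^2}
 \le 2tmn+\frac{2t^2s^3}{3m^2}.
\end{equation}
In particular $t\ge1$. If $t>n/8$, then $s^{3/4}t\ge n/8$ because $s\ge1$.
Otherwise take $m=\lfloor n/(8t)\rfloor$, so that $m\ge n/(16t)$ and
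$2tmn\le n^2/4$. Then~\eqref{eq:planes} yields
\[ \frac{n^2}{4}\le\frac{512\,t^4s^3}{3n^2},\qquad\text{hence}\qquad
   s^3t^4\ge\frac{3n^4}{2048}\ge\Big(\frac n8\Big)^4. \]
Finally $s+t\mu\ge s^{3/7}(t\mu)^{4/7}\ge(n\mu/8)^{4/7}$.
\end{proof}

\subsection{The price of removing interaction}
The two extreme cases of Theorem~\ref{thm:main} can be set against the
interactive certificates of~\cite{DKTV}, which have linear size and need a
single call.

\begin{corollary}
Over an algebraically closed field of characteristic zero, consider
certificates in the sense of Definition~\ref{def:cert}.
\begin{enumerate}
\item With size $n^{1+o(1)}$, the number of calls is at least $n^{1/2-o(1)}$
for {\sc Sequence}, {\sc MinPoly} and {\sc CharPoly}, and at least
$n^{1/4-o(1)}$ for {\sc Det}.
\item With $n^{o(1)}$ calls, the size is at least $n^{3/2-o(1)}$ for
{\sc Sequence}, {\sc MinPoly} and {\sc CharPoly}, and at least $n^{4/3-o(1)}$
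for {\sc Det}.
\end{enumerate}
\end{corollary}

We have not shown that the checkpoint certificate is optimal. For
$\mu=n^{1+o(1)}$, the best exponent lies between $5/4$ and $3/2$ for the
sequence, and between $8/7$ and $3/2$ for the determinant.

Two extensions of the model also remain open. The first is positive
characteristic, where the Wronskian and generic smoothness arguments of
Lemma~\ref{lem:limit} can fail. The second is a Verifier who uses random bits
or integer arithmetic, as in the recent non-interactive proofs of Williams and
Xi for small-space computations~\cite{WX}. His random choices cannot be moved
along a curve, and our argument does not apply to him.

\end{document}
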